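# Optimal Evaluation Complexity of Partially Separable Monotone Equations With Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study convex constrained equations whose operator is the sum of a known monotone operator and $m$ unknown monotone elements, each depending on $s\ge2$ known linear forms. Only Lipschitz continuity is assumed. Cost is counted in sweeps, a sweep being one evaluation of every element. Arithmetic, projections and the known operator are free. Let $\kappa=LD/\varepsilon$, where $L$ is the Lipschitz bound, $D$ bounds the initial distance to a solution and $\varepsilon$ is the residual tolerance. For fixed $s$, we give a deterministic derivative-free method that needs $O(\kappa^{2(s-1)/(s+1)}\ln^5(m\kappa))$ sweeps on any closed convex set and $O(\kappa^{(s-1)/(s+1)}\ln^5(m\kappa))$ sweeps without constraints. These exponents are below the exponent 2 of hyperplane projection and the exponent 1 that is optimal for unstructured unconstrained equations. We also prove that no deterministic method improves either exponent, even when the number of variables and elements is polynomial in $\kappa$.

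**INDEX TERMS** Monotone operator, derivative-free method, partial separability, evaluation complexity, projection method.

## I. INTRODUCTION

Let $\mathbf E\subseteq\mathbf R^n$ be closed and convex, and let $T:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous. We seek

$$y\in\mathbf E\quad\text{with}\quad T(y)=0. \tag{1}$$

A point $y\in\mathbf E$ with $\|T(y)\|\le\varepsilon$ is called an $\varepsilon$-solution.

Many derivative-free methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [2]. Abubakar, Kumam and Ibrahim [1] added an inertial step to the method of Sun and Liu [3] in order to make it faster. They pointed out that they knew only numerical evidence for such gains. This raises the question of how much speed can provably be gained, by inertia or by any other device.

Hyperplane projection finds an $\varepsilon$-solution with $O(\kappa^2)$ evaluations (Remark 2.8). When $\mathbf E=\mathbf R^n$, anchored methods need $O(\kappa)$ evaluations [4]. This is optimal for deterministic methods in high dimension [4], [5]. Jang and Ryu [6] showed that even higher derivatives do not help for the related fixed point problem.

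In those lower bounds, every component of $T$ may depend on every variable. Large systems are seldom of this kind. In nine of the ten test problems of [1], each component involves at most three variables. We therefore consider partially separable operators

$$T(y)=A(y)+\sum_{i=1}^m B_i^{T}f_i(B_iy), \tag{2}$$

where $A$ and the $s\times n$ matrices $B_i$ are known, and the monotone *elements* $f_i:\mathbf R^s\to\mathbf R^s$ are unknown. The elements may overlap in any pattern.

Such structure has long been used to estimate derivatives [7], [8], but the elements here need not be differentiable. The closest complexity result known to us is that of Dong, Jiang, Lee, Padmanabhan and Ye [9]. They minimize a sum of low-dimensional convex functions with a nearly linear number of sequentially chosen single-element subgradients. Their method needs an objective function, and their bound on the number of rounds grows linearly with $m$.

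Put

$$\vartheta=\frac{s-1}{s+1}.$$

Theorems 3.4 and 4.1 show that, for fixed $s\ge2$ and under Assumption 1 below, the deterministic worst-case number of sweeps is as follows, up to powers of $\ln(m\kappa)$.

| Feasible set | Bound without structure | $s=2$ | $s=3$ | General $s$ |
|---|---|---|---|---|
| $\mathbf R^n$ | $\kappa$ | $\kappa^{1/3}$ | $\kappa^{1/2}$ | $\kappa^{\vartheta}$ |
| Closed convex | $\kappa^2$ | $\kappa^{2/3}$ | $\kappa$ | $\kappa^{2\vartheta}$ |

The lower bounds use polynomially many variables and a nonlinear known part $A$. They apply in particular to deterministic inertial and conjugate gradient methods.

The method rests on one observation. The value of an element can be predicted so that only logarithmically many predictions violate monotonicity with respect to the unknown solution. A preliminary sample of the element makes each violation small. The count of violations adapts the weighted majority argument of Littlestone and Warmuth [10], and the outer loop uses proximal regularization [11]. The lower bound combines Minty's parametrization [12], a resisting oracle [13] and the idea of pointer chasing [14].

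Section II contains the preliminaries and the algorithm, and Section III its analysis. Section IV constructs the worst-case examples, and Section V concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_{\mathbf E}$ is the projection onto $\mathbf E$, and $p_+$ is the coordinatewise positive part. For $z=(x,u)\in\mathbf R^s\times\mathbf R^s$ we write $Q(z)=\langle x,u\rangle$. Positive constants $c,C$ depend only on $s$ and may change from line to line.

## II. PROPOSED ALGORITHM

*Definition 2.1:* A map $G$ is $\mu$-strongly monotone if $\langle G(y)-G(x),y-x\rangle\ge\mu\|y-x\|^2$ for all $x,y$. It is monotone if this holds with $\mu=0$, and nonexpansive if it is 1-Lipschitz.

*Lemma 2.2 ([12]):* A continuous $\mu$-strongly monotone map of $\mathbf R^n$ with $\mu>0$ is bijective, and its inverse is $1/\mu$-Lipschitz.

*Lemma 2.3 ([15]):* If $G$ is a continuous map from a closed ball $\mathbf B\subset\mathbf R^n$ to $\mathbf R^n$, then some $y\in\mathbf B$ satisfies $\langle G(y),y-w\rangle\le0$ for all $w\in\mathbf B$.

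*Lemma 2.4 ([16]):* A nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

*Assumption 1:*

- (a) The set $\mathbf E$ is closed and convex, and $y_0\in\mathbf E$.
- (b) The operator has the form (2) with $s\ge2$ and $\sum_iB_i^TB_i\preceq I$. The maps $A,f_1,\dots,f_m$ are monotone and $L$-Lipschitz.
- (c) Problem (1) has a solution within distance $D$ of $y_0$, and $\kappa=LD/\varepsilon\ge2$.

Thus $T$ is monotone and $2L$-Lipschitz. The condition on the $B_i$ is a normalization. If the elements act on sets of coordinates and each coordinate occurs in at most $d$ of them, it holds with $L$ enlarged by the factor $d$.

A method knows $A,B_i,\mathbf E,y_0,L,D,\varepsilon$. In one *sweep* it chooses $x_1,\dots,x_m\in\mathbf R^s$ and receives $f_1(x_1),\dots,f_m(x_m)$. One evaluation of $T$ costs one sweep. If the $B_i$ select disjoint blocks of coordinates, the two are equivalent.

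Until Section IV we rescale so that $L=D=1$ and $\varepsilon=1/\kappa$.

### A. Predicting one element

Let $f:\mathbf R^s\to\mathbf R^s$ be monotone and nonexpansive with $f(0)=0$. Fix $\eta\in(0,1]$ and $\delta,\tau\in(0,1/2]$. Define

$$\mathcal D=\{d\in\lceil1/\eta\rceil^{-1}\mathbf Z^s:\|d\|_\infty=1\},$$

$$\mathcal R=\{0\}\cup\{2(1-\delta)^j:0\le j\le\lceil\delta^{-1}\ln(2/\tau)\rceil\},$$

and $\mathcal N=\{td:t\in\mathcal R,\ d\in\mathcal D\}$. Then

$$|\mathcal N|\le C\eta^{1-s}\delta^{-1}\ln(2/\tau). \tag{3}$$

Call $(x,u)$ *admissible* if $\langle x-w,u-f(w)\rangle\ge0$ for all $w\in\mathcal N$. Every pair $(x,f(x))$ is admissible. Since $0\in\mathcal N$, every admissible $z$ has $Q(z)\ge0$.

Let $V=\{v\in(\tau/\sqrt s)\mathbf Z^s:\|v\|\le2\}$ and $Z=V\times V$. For $\|x\|\le1$, let $\lambda_v(x)$ be the multilinear interpolation weights of this grid. They are continuous and nonnegative, and their sum is 1. At most $2^s$ of them are positive, and these have $\|v-x\|\le\tau$.

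A pair $(v,u)$ *conflicts* with $z\in Z$ if $Q((v,u)-z)<-7\tau$. Put $\Lambda=16s\eta^2\log_2|Z|$.

*Algorithm 2.5 (Predictor):*

**(S.0)** Evaluate $f$ on $\mathcal N$. Set $\pi_1(z)=1$ for $z\in Z$, $r_1=\tau$ and $k=1$.

**(S.1)** For each $v\in V$, consider all $u$ with $\|u\|\le2$ for which $(v,u)$ is admissible. Among them choose $u_k(v)$ to minimize the total $\pi_k$-weight of the points of $Z$ that conflict with $(v,u)$. On the unit ball define

$$M_k(x)=\sum_v\lambda_v(x)u_k(v)+\Lambda\chi_k(x)x,\qquad \chi_k(x)=\min\{1,(\|x\|/r_k-1)_+\}.$$

**(S.2)** Receive a point $x_k$ of the unit ball. Evaluate $f(v)$ at every $v$ with $\lambda_v(x_k)>0$.

**(S.3)** If $z\in Z$ conflicts with one of these pairs $(v,f(v))$, set $\pi_{k+1}(z)=0$. Otherwise set $\pi_{k+1}(z)=(1+\xi_k(z))\pi_k(z)$, where

$$\xi_k(z)=\sum_v\lambda_v(x_k)\,\mathbf 1[(v,u_k(v))\text{ conflicts with }z].$$

**(S.4)** Set $r_{k+1}^2=r_k^2+\chi_k(x_k)\|x_k\|^2$, increase $k$ by one, and return to (S.1).

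The minimum in (S.1) exists, because $f(v)$ is a candidate and the weight takes finitely many values.

### B. Solving the equation

Put $\mu_0=\varepsilon/2$ if $\mathbf E=\mathbf R^n$, and $\mu_0=\varepsilon^2/9$ otherwise. Let $\ell=\lceil\log_2(2m/\mu_0)\rceil$ and $K=(2\ell)^3$.

An operator has *level* $\mu\in[\mu_0,1]$ if it has the form

$$F(y)=A_0(y)+\mu(y-\hat y)+\sum_iB_i^Tf_i(B_iy),$$

where $\hat y$ is known and $A_0$ is known, monotone and 2-Lipschitz. Such an $F$ is 4-Lipschitz and has a unique zero. Below, $C_1$ is the constant of Lemma 3.2.

*Algorithm 2.6 (Halving step):* The input is an operator $F$ of level $\mu$ and a point $y$ within a given distance $\Delta$ of its zero.

**(S.0)** Set $\nu=\min\{1,K\mu\}$ and

$$\eta=\mu^{1/(s+1)},\quad \delta=\frac{\mu}{1152\nu},\quad \tau=\frac{\mu}{48C_1m},\quad R=\left\lceil\frac{48C_1\eta^2\ln^2(2/\tau)}{\mu}\right\rceil.$$

**(S.1)** The operator $F+(\nu-\mu)(\cdot-y)$ has level $\nu$. Apply this algorithm to it $\lceil\log_2(1/\nu)\rceil$ times in succession, starting at $y$ and using the radii $\Delta,\Delta/2,\dots$. Call the result $\bar y$. If $\nu=1$, then $\bar y=y$.

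**(S.2)** With one sweep, write

$$\frac{F(\bar y+2\Delta w)}{2\Delta}=\tilde A(w)+\sum_iB_i^T\tilde f_i(B_iw),\qquad \tilde f_i(x)=\frac{f_i(B_i\bar y+2\Delta x)-f_i(B_i\bar y)}{2\Delta}.$$

The map $\tilde A$ is then known and $\mu$-strongly monotone. Start Algorithm 2.5 for all $\tilde f_i$ in parallel.

**(S.3)** For $k=1,\dots,R$, let $M_{i,k}$ be the current model of $\tilde f_i$ and put $G_k(w)=\tilde A(w)+\sum_iB_i^TM_{i,k}(B_iw)$. By Lemma 2.3, choose $w_k$ in the unit ball with

$$\langle G_k(w_k),w_k-w\rangle\le0\quad\text{whenever }\|w\|\le1. \tag{4}$$

Pass $B_iw_k$ to the $i$th predictor.

**(S.4)** Return $\bar y+2\Delta R^{-1}\sum_kw_k$.

*Algorithm 2.7 (Main method):* Let $F_0=T+I-P_{\mathbf E}+\mu_0(\cdot-y_0)$, which has level $\mu_0$. Apply Algorithm 2.6 to it $\lceil\log_2(8/\varepsilon)\rceil$ times, starting at $y_0$ and using the radii $1,1/2,\dots$. Return the projection of the last point onto $\mathbf E$.

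*Remark 2.8:* For comparison, hyperplane projection with a fixed step takes $x_k=y_k-T(y_k)/4$. It projects $y_k$ onto the hyperplane through $x_k$ with normal $T(x_k)$, and then onto $\mathbf E$. The first projection has length at least $\|T(y_k)\|/12$. Hence the squared distance to a solution falls by at least $\|T(y_k)\|^2/144$, and $O(\kappa^2)$ evaluations suffice.

## III. CONVERGENCE RESULT

The first lemma bounds the failure of monotonicity between two admissible pairs. The set $\mathcal N$ is fine only in the $s-1$ angular directions, which is the source of the number $s-1$ in the exponent.

*Lemma 3.1:* If $z=(x,u)$ and $z'=(x',u')$ are admissible and $\|x\|,\|x'\|\le2$, then

$$-Q(z-z')\le2s\eta^2(\|x\|^2+\|x'\|^2)+16s\tau^2+4\delta\,(Q(z)+Q(z')). \tag{5}$$

*Proof:* Put $\bar z=(\bar x,\bar u)=\frac{1-\delta}{2}(z+z')$. We construct a random point $W\in\mathcal N$ with mean $\bar x$ such that

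$$\mathbb E\langle W-\bar x,f(W)\rangle\le\delta\,\mathbb E\langle W,f(W)\rangle+s\eta^2\|\bar x\|^2+s\tau^2. \tag{6}$$

If $\bar x=0$, take $W=0$. Otherwise write $\bar x=\bar t\,\bar d$ with $\|\bar d\|_\infty=1$. Randomly rounding the coordinates of $\bar d$ gives $d\in\mathcal D$ with mean $\bar d$ and $\|d-\bar d\|^2\le s\eta^2$. Independently, let $t$ have mean $\bar t$ and take two consecutive values $t_-<t_+$ of $\mathcal R$. For $W=td$,

$$\mathbb E\langle W-\bar x,f(W)\rangle=\mathbb E\,(t-\bar t)\langle d,f(td)\rangle+\bar t\,\mathbb E\langle d-\bar d,f(td)-f(t\bar d)\rangle.$$

The second term is at most $s\eta^2\bar t^{\,2}\le s\eta^2\|\bar x\|^2$. In the first, $\langle d,f(td)\rangle\ge0$. If $t_->0$, then $t-\bar t\le\delta t$, so this term is at most $\delta\,\mathbb E\langle W,f(W)\rangle$. If $t_-=0$, then $t_+\le\tau$ and the term is at most $s\tau^2$. This proves (6).

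Let $w=(W,f(W))$. Since $Q$ is a quadratic form,

$$\begin{aligned}&\tfrac{1-\delta}{2}\big(Q(w-z)+Q(w-z')\big)+\delta Q(w)\\&\qquad=Q(w-\bar z)+\tfrac{(1-\delta)^2}{4}Q(z-z')+\tfrac{\delta(1-\delta)}{2}\big(Q(z)+Q(z')\big).\end{aligned}$$

By admissibility the left side is at least $\delta Q(w)$. Moreover, $\mathbb E\,Q(w-\bar z)$ is the left side of (6). Take expectations and use (6). The terms $\delta\,\mathbb E\,Q(w)$ cancel. Now (5) follows from $\|\bar x\|^2\le(1-\delta)^2(\|x\|^2+\|x'\|^2)/2$ and $\delta\le1/2$. ■

The next lemma is the main estimate. Its first term on the right does not grow with the number of rounds.

*Lemma 3.2:* There is $C_1=C_1(s)\ge1$ with the following property. Run Algorithm 2.5 for $R$ rounds with arbitrary points $x_k$, and put $z_k=(x_k,M_k(x_k))$. Then every $z^*=(x^*,f(x^*))$ with $\|x^*\|\le1$ satisfies

$$-\sum_{k=1}^RQ(z_k-z^*)\le C_1\eta^2\ln^2(2/\tau)\|x^*\|^2+4\delta\sum_{k=1}^R\big(Q(z_k)+Q(z^*)\big)+C_1R\tau. \tag{7}$$

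*Proof:* Choose $\hat z\in Z$ whose two components are within $\tau$ of those of $z^*$. For $\|v\|,\|u\|\le2$,

$$|Q((v,u)-\hat z)-Q((v,u)-z^*)|\le7\tau. \tag{8}$$

By monotonicity, no pair $(v,f(v))$ with $v\in V$ conflicts with $\hat z$.

We first count conflicts. The weight added in (S.3) is at most the $\lambda_v(x_k)$-average of the weights in conflict with $(v,u_k(v))$. By (S.1), each of these is at most the weight in conflict with $(v,f(v))$, all of which is removed. So the total weight never increases.

Write $\xi_k=\xi_k(\hat z)$ and $J=\log_2|Z|\le C\ln(2/\tau)$. We have shown that $\prod_k(1+\xi_k)\le|Z|$. Since $1+\xi\ge2^\xi$ on $[0,1]$,

$$\sum_k\xi_k\le J. \tag{9}$$

If $(v,u_k(v))$ does not conflict with $\hat z$, then $-Q((v,u_k(v))-z^*)\le14\tau$ by (8). If it does, we apply (5), whose terms on the right are all nonnegative. Average these bounds with the weights $\lambda_v(x_k)$. Replacing $v$ by $x_k$ costs at most $C\tau$. With $\bar z_k=(x_k,\sum_v\lambda_v(x_k)u_k(v))$, we obtain

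$$-Q(\bar z_k-z^*)\le2s\eta^2\xi_k(\|x_k\|^2+\|x^*\|^2)+4\delta\big(Q(\bar z_k)+Q(z^*)\big)+C\tau.$$

Write $\chi_k=\chi_k(x_k)$. We have $Q(\bar z_k)\le Q(z_k)$ and

$$-Q(z_k-z^*)\le-Q(\bar z_k-z^*)+\tfrac12\Lambda\chi_k(\|x^*\|^2-\|x_k\|^2).$$

It remains to sum over $k$. Either $\chi_k=1$ or $\|x_k\|<2r_k$, so in both cases $\|x_k\|\le2r_{R+1}$. By (9) and (S.4),

$$2s\eta^2\sum_k\xi_k\|x_k\|^2-\frac\Lambda2\sum_k\chi_k\|x_k\|^2\le8s\eta^2Jr_{R+1}^2-\frac\Lambda2(r_{R+1}^2-\tau^2)=8s\eta^2J\tau^2\le C\tau.$$

If $\chi_k>0$, then $r_k<\|x_k\|\le1$, and therefore $2^{\chi_k}r_k^2\le r_{k+1}^2\le2$. This gives $\sum_k\chi_k\le\log_2(2/\tau^2)$. The total coefficient of $\|x^*\|^2$ is thus at most

$$2s\eta^2J+\tfrac12\Lambda\log_2(2/\tau^2)\le C\eta^2\ln^2(2/\tau).$$

This proves (7). ■

We shall use a standard fact. If $G$ is monotone, $G(y^*)=0$ and $G(w)+\lambda(w-y)=0$ with $\lambda>0$, then $\langle y-w,w-y^*\rangle\ge0$. Hence

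$$\|w-y\|^2+\|w-y^*\|^2\le\|y-y^*\|^2. \tag{10}$$

*Lemma 3.3:* Algorithm 2.6 returns a point within $\Delta/2$ of the zero $y^*$ of $F$. It uses at most $C\ell^4\mu^{-\vartheta}$ sweeps.

*Proof:* We argue by induction on the depth of the recursion. Let $y_\nu$ be the zero of the operator in (S.1). By (10), it lies within $\Delta$ of both $y$ and $y^*$, and $\|F(y_\nu)\|\le\nu\Delta$. This is also true when $\nu=\mu$, since then $y_\nu=y^*$.

The induction hypothesis gives $\|\bar y-y_\nu\|\le\nu\Delta$. So $\|\bar y-y^*\|\le2\Delta$ and $\|F(\bar y)\|\le5\nu\Delta$. Consequently $w^*=(y^*-\bar y)/(2\Delta)$ satisfies $\|w^*\|\le1$, and $\|\tilde A(0)\|\le3\nu$.

Put $z_{i,k}=(B_iw_k,M_{i,k}(B_iw_k))$ and $z_i^*=(B_iw^*,\tilde f_i(B_iw^*))$. Taking $w=w^*$ in (4) and using the strong monotonicity of $\tilde A$, we get

$$\mu\|w_k-w^*\|^2\le-\sum_iQ(z_{i,k}-z_i^*).$$

Taking $w=0$ in (4), we get

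$$\sum_iQ(z_{i,k})\le-\langle\tilde A(w_k),w_k\rangle\le-\langle\tilde A(0),w_k\rangle\le3\nu.$$

In the same way, $\sum_iQ(z_i^*)\le3\nu$. Now sum (7) over the elements and use $\sum_i\|B_iw^*\|^2\le1$. By the choices in (S.0),

$$\frac\mu R\sum_k\|w_k-w^*\|^2\le\frac{C_1\eta^2\ln^2(2/\tau)}{R}+24\delta\nu+C_1m\tau\le\frac\mu{16}.$$

The average of the $w_k$ is therefore within $1/4$ of $w^*$, which proves the first claim.

Steps (S.2) and (S.3) use at most $1+|\mathcal N|+2^sR$ sweeps. We have $\eta^{1-s}=\eta^2/\mu=\mu^{-\vartheta}$, $\delta^{-1}\le C\ell^3$ and $\ln(2/\tau)\le C\ell$. By (3), these steps cost at most $C_2\ell^4\mu^{-\vartheta}$ for some $C_2=C_2(s)$.

Step (S.1) is free if $K\mu\ge1$. Otherwise it makes at most $\ell$ calls at level $K\mu$. Since $\vartheta\ge1/3$, we have $\ell K^{-\vartheta}\le1/2$. By induction the total cost is at most $2C_2\ell^4\mu^{-\vartheta}$. ■

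*Theorem 3.4:* Let Assumption 1 hold. Put $\gamma=1$ if $\mathbf E=\mathbf R^n$, and $\gamma=2$ otherwise. Algorithm 2.7 returns an $\varepsilon$-solution of (1) after at most

$$C\,\kappa^{\gamma(s-1)/(s+1)}\ln^5(m\kappa)$$

sweeps, where $C$ depends only on $s$.

*Proof:* Let $w$ be the zero of $F_0$, and let $y^*$ solve (1) with $\|y^*-y_0\|\le1$. The point $y^*$ is a zero of the monotone map $T+I-P_{\mathbf E}$, so (10) gives $\|w-y_0\|\le1$. By Lemma 3.3, the last point $y$ satisfies $\|y-w\|\le\varepsilon/8$, and the cost is as stated.

If $\mathbf E=\mathbf R^n$, then $\|T(w)\|\le\mu_0=\varepsilon/2$, and so $\|T(y)\|\le\varepsilon$.

Otherwise, put $h=\|w-P_{\mathbf E}w\|$. Take the inner product of $F_0(w)=0$ with $w-y^*$. This gives

$$h^2\le\langle w-P_{\mathbf E}w,w-y^*\rangle\le\mu_0\langle y_0-w,w-y^*\rangle\le\mu_0/4.$$

So $h\le\varepsilon/6$ and $\|T(w)\|\le h+\mu_0\le2\varepsilon/9$. Finally,

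$$\|T(P_{\mathbf E}y)\|\le\frac{2\varepsilon}9+2\Big(\frac\varepsilon8+\frac\varepsilon6\Big)<\varepsilon.$$

This completes the proof. ■

## IV. WORST-CASE EXAMPLES

*Theorem 4.1:* Fix $s\ge2$ and $\gamma\in\{1,2\}$. There are $c,\kappa_0>0$, depending only on $s$, with the following property. Whenever $\kappa=LD/\varepsilon\ge\kappa_0$, there exist $n,m\le\kappa^{24}$ and data $A,B_i,y_0$ such that:

- the $B_i$ select disjoint blocks of coordinates;
- $\mathbf E=\mathbf R^n$ if $\gamma=1$, and $\mathbf E=\mathbf R^n_+$ if $\gamma=2$;
- every deterministic method that returns an $\varepsilon$-solution for all elements satisfying Assumption 1 needs at least $c\,(\kappa^\gamma/\ln\kappa)^{(s-1)/(s+1)}$ sweeps for some such elements.

In the examples, a signal of nearly constant norm passes through a sequence of stages. In each stage it reads small hidden perturbations of the elements, and these determine where it goes next. A method can uncover only one stage per sweep.

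We use repeatedly that, for unit vectors $\omega,\omega'$ and $t,t'\ge0$,

$$\|t\omega-t'\omega'\|^2=(t-t')^2+tt'\|\omega-\omega'\|^2. \tag{17}$$

### A. The elements

From now on $R$ is the number of sweeps allowed. We assume it is large, and put $M=16(R+1)$. Choose unit vectors $\omega_1,\dots,\omega_M\in\mathbf R^s_+$ at mutual distances at least $2\varrho$, where $\varrho=cM^{-1/(s-1)}\le1$. Their indices are called *addresses*. Put $\beta=\varrho/24$ and

$$\phi_a(p)=\tfrac1{24}\Big(\varrho\|p\|-\big\|p-\|p\|\omega_a\big\|\Big)_+.$$

These functions are positively homogeneous and $1/8$-Lipschitz. They satisfy $\phi_a(\omega_a)=\beta$ and $\phi_a(p)\le\|p\|/24$. At most one of them is positive at any point.

Let $b_1,b_2$ be the first two coordinate vectors of $\mathbf R^s$. For $\sigma=\pm1$ define the *gates*

$$N_0(p)=\|p_+\|b_1,\qquad N_{a,\sigma}(p)=\sqrt{\|p_+\|^2-\phi_a(p_+)^2}\;b_1+\sigma\phi_a(p_+)b_2.$$

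*Lemma 4.2:* Each gate $N$ is nonexpansive. The relations

$$x+f_N(x)=p,\qquad x-f_N(x)=N(p) \tag{18}$$

define a monotone 8-Lipschitz map $f_N:\mathbf R^s\to\mathbf R^s$.

*Proof:* On $\mathbf R^s_+$, each gate is positively homogeneous and preserves norms. On unit vectors there, it is $1/4$-Lipschitz. By (17) it is nonexpansive on $\mathbf R_+^s$. As it depends only on $p_+$, it is nonexpansive everywhere.

Let $h=p-p'$. The mean value theorem for the convex function $\|p_+\|$ gives $\|p_+\|-\|p'_+\|=\langle g,h\rangle$ for some $g\ge0$ with $\|g\|\le1$. Hence

$$\langle N_0(p)-N_0(p'),h\rangle=\langle g,h\rangle\langle b_1,h\rangle\ge\tfrac12(g_1-\|g\|)\|h\|^2\ge-\tfrac12\|h\|^2.$$

On $0\le\phi\le r/24$, the partial derivatives of $r-\sqrt{r^2-\phi^2}$ have modulus at most $1/20$. So $N-N_0$ is $1/4$-Lipschitz, and $(I+N)/2$ is $1/8$-strongly monotone.

By Lemma 2.2, $x=(p+N(p))/2$ determines $p$ as an 8-Lipschitz function of $x$. Thus $f_N(x)=(p-N(p))/2$ is well defined and 8-Lipschitz. It is monotone because

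$$4\langle x-x',f_N(x)-f_N(x')\rangle=\|p-p'\|^2-\|N(p)-N(p')\|^2\ge0.$$

This completes the proof. ■

Say that $x$ *touches* the address $a$ if $\phi_a(p_+)>0$ for $p=x+f_{N_0}(x)$. A point touches at most one address. If it does not touch $a$, then $N_{a,\sigma}(p)=N_0(p)$, and therefore

$$f_{N_{a,\sigma}}(x)=f_{N_0}(x),\qquad \langle x-f_{N_{a,\sigma}}(x),b_2\rangle=0. \tag{19}$$

### B. The known operator

Choose a prime $q\in[M^4,2M^4]$ and set

$$P=\lceil32\beta^{-2}\ln q\rceil,\qquad H=(R+2)P,\qquad \rho=\sqrt{1-2/q}.$$

Then $H\le CM^{1/\vartheta}\ln M$. Since $1/\vartheta\le3$, we have $q\ge12H$ for large $R$.

A *cell* is an element of $\mathbf Z_q^2$. A *pointer* is a pair $S=(a,u)\in\mathcal S=\{1,\dots,M\}\times\mathbf Z_q$. It has address $a$, and its cells are $(j,u+aj)$ for $j\in\mathbf Z_q$. Two distinct pointers share at most one cell. Each combination of a cell and an address belongs to exactly one pointer.

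Assign to each pointer $S'$ a vector $\sigma(S')\in\{\pm1\}^q$ so that any two differ in at least $q/4$ places. A greedy choice succeeds, because a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}<q^{-2}$ of all sign vectors.

Let $\mathcal C=(\mathbf R^s)^{q^2}$, with one block for each cell, and let $\mathcal M=\mathbf R^{\mathcal S\times\mathcal S}$. Write $\mathbf 1_S$ and $\mathbf 1_{S,S'}$ for coordinate vectors. We need four nonexpansive maps, all vanishing at 0.

The first is $\mathrm{Enc}:\mathbf R^{\mathcal S}\to\mathcal C$. The $i$th coordinate of $\mathrm{Enc}(w)$ in a given cell is

$$\Big(q^{-1}\sum w_{(a,u)}^2\,\omega_{a,i}^2\Big)^{1/2},$$

the sum running over the pointers through that cell. This is a linear isometry followed by norms of disjoint groups of coordinates, so it is nonexpansive. For $t\ge0$ it sends $t\mathbf 1_S$ to the vector with block $t\omega_a/\sqrt q$ in each cell of $S$ and zero elsewhere.

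The second is $\mathrm{Out}:\mathcal M\to\mathbf R^{\mathcal S}$, given by $\mathrm{Out}(z)_{S'}=(\sum_Sz_{S,S'}^2)^{1/2}$.

For the other two, let $J\subseteq\mathbf Z_q$ be empty or have at least $7q/8$ members. Define a unit vector $o(S,S',J)\in\mathcal C$, supported on the cells of $S$, whose block in the $j$th of these cells is

$$q^{-1/2}\big(\sqrt{1-\beta^2}\,b_1+\beta\sigma_j(S')b_2\big)\ \text{ if }j\in J,\qquad q^{-1/2}b_1\ \text{ if }j\notin J.$$

For $o\in\mathcal C$, let $o^{(1)}$ list the first coordinates of its blocks. Define $\psi\in(0,\pi/2)$ by $\sin\psi=\beta/4$.

*Lemma 4.3:* There are nonexpansive maps $\mathrm{Dec}:\mathcal C\to\mathbf R^{\mathcal S}\times\mathcal M$ and $\mathrm{Dec}':\mathbf R^{q^2}\to\mathbf R^{\mathcal S}$ such that, for $t\ge0$ and $o=o(S,S',J)$,

$$\mathrm{Dec}(to)=\begin{cases}\rho t\,(\mathbf 1_S,0),&J=\emptyset,\\ \rho t\,(\cos\psi\,\mathbf 1_S,\ \sin\psi\,\mathbf 1_{S,S'}),&J\ne\emptyset,\end{cases}\qquad \mathrm{Dec}'(to^{(1)})=\rho t\|o^{(1)}\|\mathbf 1_S.$$

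*Proof:* By (17) and Lemma 2.4, it suffices to compare the prescribed values on unit vectors.

Suppose first that the pointers $S$ differ. Then the inner product of the two vectors $o$, or of the two normalized vectors $o^{(1)}$, is at most $2/q$. Their squared distance is at least $2\rho^2$, which is the squared distance of the images.

Now suppose the pointers $S$ agree. The images under $\mathrm{Dec}'$ then coincide. Distinct images under $\mathrm{Dec}$ have squared distance at most $2\sin^2\psi=\beta^2/8$, and they occur in two cases.

- Exactly one of the sets $J$ is empty. Then the $b_2$-coordinates differ in at least $7q/8$ cells.
- Both sets are nonempty and the pointers $S'$ differ. Then the $b_2$-coordinates differ in at least $q/4-q/8$ cells.

Each such cell contributes at least $\beta^2/q$ to the squared distance, which is therefore at least $\beta^2/8$. ■

Let $X=(\mathcal C\times\mathcal M)^H\times\mathbf R$. The $H$ factors are called *layers*. They are grouped into $R+2$ consecutive *stages* of $P$ layers each. Fix a pointer $S_1$. For $v\in X$ with $h$th layer $v_h=(o,z)$, define $\Phi(v)\in X$ as follows.

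1. The first layer is $\Phi_1(v)=(\mathrm{Enc}(\mathbf 1_{S_1}),0)$.
2. Suppose $h$ lies in one of the first $R+1$ stages. Put $(w,z')=\mathrm{Dec}(o)$, and put $z''=\sqrt{z^2+z'^2}$ coordinatewise. If $h$ is not the last layer of its stage, set $\Phi_{h+1}(v)=(\mathrm{Enc}(w),z'')$. Otherwise set $\Phi_{h+1}(v)=(\mathrm{Enc}(\mathrm{Out}(z'')),0)$.
3. If $h<H$ lies in the last stage, set $\Phi_{h+1}(v)=(\mathrm{Enc}(\mathrm{Dec}'(o^{(1)})),0)$.
4. The final scalar coordinate is $-(1/2-\Gamma(v))_+$. Here $\Gamma(v)$ is the norm of the vector of all $b_2$-coordinates of $v$ in the last stage.

These pieces are nonexpansive and read disjoint coordinates of $v$, so $\Phi$ is nonexpansive. On $X\times X$ put

$$A(x,v)=\Big(x-\Phi(v),\ \tfrac12(v+\Phi(v))-x\Big).$$

This map is 2-Lipschitz. It is also monotone. If $\dot x,\dot v,\dot\Phi$ denote the differences between two points and between their values of $\Phi$, the inner product in Definition 2.1 equals

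$$\big\|\dot x-\tfrac12(\dot v+\dot\Phi)\big\|^2+\tfrac14\big(\|\dot v\|^2-\|\dot\Phi\|^2\big)\ge0.$$

Each cell of each layer of $x$ carries one element $f_N$, so $m=Hq^2$. Let $f:X\to X$ apply these elements and vanish on all other coordinates. Let $\mathbf N:X\to X$ apply the corresponding gates and act as the identity on all other coordinates. The operator is

$$T(x,v)=A(x,v)+(f(x),0).$$

It satisfies Assumption 1(b) with $L=8$. If $T(x,v)=(e,e')$, then (18) gives

$$p:=x+f(x)=\Phi(v)+e,\qquad v=\mathbf N(p)+e+2e'. \tag{20}$$

Conversely, the equations $p=\Phi(v)$ and $v=\mathbf N(p)$ can be solved layer by layer. With $x^*=(p^*+v^*)/2$, their solution $(p^*,v^*)$ gives a zero $(x^*,v^*)$ of $T$. Each layer of $p^*$ and $v^*$ has norm at most 1. So this zero has norm at most $2\sqrt H$, and its coordinates lie in $[-1,1]$.

### C. Planted stages

To *plant* a stage with $(S,S')$, where $S=(a,u)$, choose a set $J_h$ for each of its layers. Each set must be empty or have at least $7q/8$ members, and at least half of them must be nonempty. For $j\in J_h$, put the gate $N_{a,\sigma_j(S')}$ in the cell $(j,u+aj)$ of layer $h$. All other gates are $N_0$.

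*Lemma 4.4:* Suppose stage $r$ is planted with $(S_r,S_{r+1})$ for $r=1,\dots,R+1$. Then the first layer of the last stage of $p^*$ is $(\mathrm{Enc}(t\mathbf 1_{S_{R+2}}),0)$ with $t^2\ge3/4$. If the last stage is also planted, with first pointer $S_{R+2}$, then the final scalar coordinate of $x^*$ is zero.

*Proof:* Suppose stage $r\le R+1$ receives $(\mathrm{Enc}(t_r\mathbf 1_{S_r}),0)$. By Lemma 4.3, each of its layers receives a vector of the form

$$\big(\mathrm{Enc}(\alpha\mathbf 1_{S_r}),\ \zeta\mathbf 1_{S_r,S_{r+1}}\big),\qquad \alpha,\zeta\ge0,$$

and its gates turn the first component into $\alpha\,o(S_r,S_{r+1},J_h)$.

Each layer multiplies $\alpha^2+\zeta^2$ by at least $\rho^2$. No layer increases $\alpha$, and a layer with $J_h\neq\emptyset$ multiplies $\alpha^2$ by at most $1-\beta^2/16$. At the end of the stage, therefore,

$$\alpha^2\le t_r^2e^{-\beta^2P/32}\le t_r^2/q.$$

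The next stage receives $(\mathrm{Enc}(t_{r+1}\mathbf 1_{S_{r+1}}),0)$, where $t_{r+1}$ is the final value of $\zeta$. Thus

$$t_{r+1}^2\ge(\rho^{2P}-1/q)t_r^2\ge(1-3P/q)t_r^2.$$

Since $t_1=1$ and $3H/q\le1/4$, the first claim follows.

In a planted last stage, let $\zeta^2$ be the sum of the squared $b_2$-coordinates produced so far. Layer $h$ adds $\alpha^2\beta^2|J_h|/q$ to $\zeta^2$ and multiplies $\alpha^2$ by $\rho^2(1-\beta^2|J_h|/q)$. The same estimate gives $\Gamma(v^*)^2\ge1-3H/q\ge3/4$. So the final scalar coordinates of $p^*$, $v^*$ and $x^*$ vanish. ■

### D. Proof of Theorem 4.1

Suppose at most $R+1$ sweeps have been proposed. Call a pointer *fresh* for a stage if, in at least half of the layers of that stage, at least $7q/8$ of its cells have not been touched at its address.

A fresh pointer always exists. In each cell at most $M/16$ addresses have been touched, and the pointers partition the combinations of cell and address. So for some pointer the touched fraction, averaged over the layers of the stage, is at most $1/16$. That fraction exceeds $1/8$ in at most half of the layers.

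Consider a deterministic method that makes $R$ sweeps, adding dummy sweeps if it stops earlier. Initially all gates are $N_0$, and $S_1$ is fresh for stage 1. When the method proposes sweep $r$, we do the following.

1. Choose $S_{r+1}$ fresh for stage $r+1$ with respect to sweeps $1,\dots,r$.
2. Plant stage $r$ with $(S_r,S_{r+1})$, using only cells that sweeps $1,\dots,r-1$ have not touched at the address of $S_r$. The freshness of $S_r$ makes this possible.
3. Answer sweep $r$ with the current gates.

By (19), planting never changes an earlier answer. Let $(x,v)$ be the output of the method, and write $T(x,v)=(e,e')$ for the operator finally chosen.

*The case $\gamma=1$.* Plant stage $R+1$ as in step 2, with either of two distinct choices of $S_{R+2}$. Leave the last stage unplanted. Both problems agree with all answers.

Let $h$ be the first layer of the last stage. By Lemma 4.4, the two vectors $v_h^*$ have squared norms at least $3/4$, and their supports share at most one cell. Their distance is at least 1, so $\|v_h-v_h^*\|\ge1/2$ for one of the problems. On the other hand, (20) and nonexpansiveness give

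$$\|v_h-v_h^*\|\le2\sum_{j\le h}(\|e_j\|+\|e_j'\|)\le3\sqrt H\,\|T(x,v)\|.$$

For that problem,

$$\|T(x,v)\|\ge\frac1{6\sqrt H}. \tag{21}$$

*The case $\gamma=2$.* Impose the constraint that the final scalar coordinate of $x$ be nonnegative. Treat the cell blocks of the output $x$ as sweep $R+1$, and carry out steps 1 and 2 once more. Then plant the last stage with $(S_{R+2},S_1)$, using only cells that none of the $R+1$ sweeps has touched at the address of $S_{R+2}$. By Lemma 4.4, the zero of $T$ satisfies the constraint.

By (19), all $b_2$-coordinates of $\mathbf N(p)=x-f(x)$ in the last stage vanish. Hence (20) gives

$$\Gamma(v)\le\|e+2e'\|\le\sqrt5\,\|T(x,v)\|.$$

The final scalar coordinate of the first equation in (20), together with the constraint, gives $1/2-\Gamma(v)\le\|T(x,v)\|$. Therefore

$$\|T(x,v)\|\ge\frac1{2+2\sqrt5}>\frac17. \tag{22}$$

Now translate every coordinate except the constrained one by 1. The zero then lies in $\mathbf R^n_+$, and (22) holds for every output in $\mathbf R^n_+$.

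*Choice of $R$.* Take $y_0$ to be the origin, translated in the second case. Assumption 1 holds with $L=8$ and $D=2\sqrt H$, so that $\varepsilon=16\sqrt H/\kappa$. If $\kappa^\gamma\ge112^2H$, then (21) or (22) shows that the output is not an $\varepsilon$-solution.

Since $H\le CM^{1/\vartheta}\ln M$, this condition holds for some $R\ge c(\kappa^\gamma/\ln\kappa)^\vartheta$ once $\kappa$ is large. Also $M\le H\le\kappa^2$, so $m\le n\le CHM^{10}\le\kappa^{24}$ for large $\kappa$. Rescaling the variables and the operator gives any prescribed $L$ and $D$, and leaves $\kappa$ and $\mathbf E$ unchanged. ■

## V. CONCLUSION

For a known monotone Lipschitz operator plus unknown monotone Lipschitz elements of fixed dimension $s\ge2$, the deterministic sweep complexity is $\kappa^{(s-1)/(s+1)}$ without constraints and $\kappa^{2(s-1)/(s+1)}$ with convex constraints, up to powers of $\ln(m\kappa)$. Small elements thus always allow a polynomial improvement over the unstructured bounds. Neither inertia nor any other deterministic modification can improve the exponents further.

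These results concern evaluations only. The constants grow exponentially with $s$, and we do not claim that the auxiliary problems (4) can be solved cheaply. When elements overlap, the method needs their separate values. It remains open whether the same exponents can be reached with practical arithmetic cost, or for sparse monotone operators that do not split into monotone elements. We also do not know whether randomization lowers them.
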